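\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Hom}{Hom}

\title{Dimension and Support of the Optimizers of Unique Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Information decomposition, unique information, generic uniqueness}

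\begin{document}

\begin{abstract}
The unique information $UI(T:X\setminus Y)$ of Bertschinger et al.\ is the value of a convex program whose solution need not be unique. We study the polytope of solutions when the joint distribution is strictly positive and $T,X,Y$ have $k,m,n\ge2$ states. For every $j$ we compute the codimension of the set of distributions for which this polytope has dimension at least $j$. In particular, the solution is unique for almost every distribution if and only if $k\ge m+n-2$. These results need no assumption on the support of the solutions. If some solution has full support, then two ranks $r,s$ of its array of conditional probabilities satisfy $r+s\le k+1$, and the polytope has dimension exactly $(m-r)(n-s)$. This contains the cardinality criteria and the conditional independence theorem that Rauh, Sch\"unemann and Jost proved for solutions with full support. For $k\le3$ we determine the supports that occur with positive probability, and we show that, for almost every distribution, non-uniqueness is detected by the ranks on a rectangle in the support. For every $k\ge4$ this last statement fails for suitable $m,n$.
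\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The function $UI(T:X\setminus Y)$ of Bertschinger et al.~\cite{BROJA} measures the information about a target $T$ that a source $X$ provides and a second source $Y$ does not. It yields an information decomposition in the sense of Williams and Beer~\cite{WB}. Much is known about its value. Makkeh, Theis and Vicente~\cite{MTV17,MTV18} derived optimality conditions and a dual program. For binary $T$, the value is determined by the least upper bound of the two sources in the Blackwell order (combine~\cite{Kol} with \cite[Proposition~16]{BR}). For Gaussian variables there is a closed formula~\cite{SGP}. Less is known about the distributions that attain the value.

Suppose that $T,X,Y$ take values in sets $\Tcal,\Xcal,\Ycal$ of finite cardinalities $k,m,n\ge2$. Given their joint distribution $P$, write $\Delta_P$ for the polytope of distributions $Q$ with $Q(T,X)=P(T,X)$ and $Q(T,Y)=P(T,Y)$. By definition,
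\begin{equation}\label{eq:UI}
UI(T:X\setminus Y)=\min_{Q\in\Delta_P}I_Q(T:X|Y)=H(T|Y)-\max_{Q\in\Delta_P}H_Q(T|X,Y).
\end{equation}
We denote the set of optimizers by $\Opt(P)$. Its elements are the ways of coupling the two sources without synergy. Rauh, Sch\"unemann and Jost~\cite{RSJ} raised two questions about this set:
\begin{enumerate}
\item For which $P$ is $\Opt(P)$ a single point?
\item For which $P$ does $\Opt(P)$ meet the relative interior of $\Delta_P$?
\end{enumerate}

Their main results assume that some optimizer has full support. Under this assumption, the optimizer is not unique if $k<\min\{m,n\}$, or if $k<n$ and $UI(T:X\setminus Y)=0$ \cite[Theorems~3.6 and~3.7]{RSJ}. If $k=2$, then $T$ is independent of one source given the other under that optimizer \cite[Theorem~4.1]{RSJ}; this fails for $k=3$. They also derive non-uniqueness from certain independence statements, and they solve the case $k=m=n=2$. Huang~\cite{Huang} studies the second question by algebraic geometry, in particular for binary variables. We know of no earlier result that decides for which cardinalities non-uniqueness is exceptional.

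\emph{Throughout, $P$ is strictly positive.} Statements about a single $P$ then extend to every $P$ for which $\Delta_P$ has full support, since the problem depends only on $\Delta_P$. This covers the setting of the three theorems just quoted. The relative interior of $\Delta_P$ consists of its elements of full support. Codimension and probability refer to the open simplex of positive distributions, with the uniform measure.

\subsection*{Summary of results and outline}

Section~\ref{sec:dual} describes $\Opt(P)$ by a configuration of points and supporting hyperplanes in $\Rb^k$.

Section~\ref{sec:interior} attaches a pair of ranks $(r,s)$ to an interior optimizer. The pairs that occur are exactly those with
\begin{equation}\label{eq:admissible}
1\le r\le m,\qquad 1\le s\le n,\qquad r+s\le k+1,
\end{equation}
which we call \emph{admissible}, and $\dim\Opt(P)=(m-r)(n-s)$. The three theorems of~\cite{RSJ} quoted above are special cases.

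Section~\ref{sec:generic} drops the assumption that an interior optimizer exists. The main result, Theorem~\ref{thm:main}, states that for $1\le j\le(m-1)(n-1)$ the set of positive $P$ with $\dim\Opt(P)\ge j$ has codimension
\begin{equation}\label{eq:cj}
c_j=\min\big\{(m+n-r-s)(k+1-r-s):(r,s)\text{ admissible},\ (m-r)(n-s)\ge j\big\}.
\end{equation}
Consequently, the optimizer is almost surely unique if and only if $k\ge m+n-2$.

Section~\ref{sec:ternary} treats $k\le3$. Here the rank criterion of Section~\ref{sec:interior}, applied to rectangles in the support, is almost surely necessary as well as sufficient for non-uniqueness. We also characterize the supports that have positive probability.

Section~\ref{sec:examples} gives examples. One of them shows that the necessity of the rank criterion does not extend to any $k\ge4$. Section~\ref{sec:conclusions} lists what remains open.

\section{The optimization problem and its dual}\label{sec:dual}

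Identify $\Rb^\Tcal$ with $\Rb^k$, and write $\circ$ for the entrywise product. Let $\alpha_x=(P(t,x))_t$ and $\beta_y=(P(t,y))_t$. The pair $(\alpha,\beta)$ lies in the cone
\[
M=\Big\{(\alpha,\beta):\alpha_x,\beta_y\in\Rb^k_{>0},\ \sum_x\alpha_x=\sum_y\beta_y\Big\},\qquad\dim M=k(m+n-1).
\]

A \emph{configuration} $z=(a,b)$ consists of vectors $a_x,b_y\in\Rb^k_{>0}$, for $x\in\Xcal$ and $y\in\Ycal$, such that $\ip{a_x}{b_y}\le1$ for all $x,y$. Its \emph{contact graph} is the bipartite graph on $\Xcal\sqcup\Ycal$ with edge set
\[
G=G(z)=\{(x,y):\ip{a_x}{b_y}=1\}.
\]
\emph{Rescaling} by $c\in\Rb^k_{>0}$ multiplies all $a_x$ and divides all $b_y$ entrywise by $c$. Fix $x_0\in\Xcal$, and call $z$ \emph{normalized} if $a_{x_0}=(1,\dots,1)$. Every configuration has exactly one normalized rescaling.

Let $\Rb^G$ be the space of $\Xcal\times\Ycal$ matrices that vanish outside $G$. For $q\in\Rb^G$ put
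\[
Q_{z,q}(t,x,y)=q_{xy}\,a_x(t)\,b_y(t).
\]
The $(X,Y)$-marginal of $Q_{z,q}$ is $q$, and its other two pair marginals are
\[
L_z(q)=\Big(\big(a_x\circ\textstyle\sum_yq_{xy}b_y\big)_x,\ \big(b_y\circ\sum_xq_{xy}a_x\big)_y\Big).
\]
We call $z$ a \emph{certificate} for $P$ if $L_z(q)=(\alpha,\beta)$ for some $q\in\Rb^G_{\ge0}$.

Let $E(P)\subseteq\Xcal\times\Ycal$ be the union of the supports of $Q(X,Y)$ over all $Q\in\Opt(P)$. As $\Opt(P)$ is convex, a single optimizer attains this union. The following lemma is a form of the duality and the optimality conditions of~\cite{MTV17,MTV18}. We include a short proof.

\begin{lemma}\label{lem:cert}
Every positive $P$ has a certificate. For any certificate $z$,
\[
\Opt(P)=\{Q_{z,q}:q\in\Rb^{G(z)}_{\ge0},\ L_z(q)=(\alpha,\beta)\}.
\]
If the graph $E(P)$ is connected, then the certificate is unique up to rescaling.
\end{lemma}
\begin{proof}
Maximize $\Phi(z)=\sum_{t,x,y}P(t,x,y)\log(a_x(t)b_y(t))$ over all configurations. This function is invariant under rescaling. All products $a_x(t)b_y(t)$ are at most one and $P$ is positive, so on a superlevel set of $\Phi$ the products are bounded away from zero. The normalized members of a superlevel set therefore form a compact set, and the maximum is attained. In the variables $\log a_x(t)$, $\log b_y(t)$ the objective is linear, and the constraints are smooth, convex and strictly feasible. The Karush--Kuhn--Tucker conditions at a maximizer give multipliers $q\in\Rb^G_{\ge0}$ with $L_z(q)=(\alpha,\beta)$.

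Let $z$ be any certificate. The value $\Phi(z)$ does not change if $P$ is replaced by $Q\in\Delta_P$. Since $\sum_ta_x(t)b_y(t)\le1$, the log-sum inequality gives
\[
-H_Q(T|X,Y)-\Phi(z)=\sum_{t,x,y}Q(t,x,y)\log\frac{Q(t|x,y)}{a_x(t)b_y(t)}\ge0.
\]
Equality holds if and only if $Q(\cdot|x,y)=a_x\circ b_y$ whenever $Q(x,y)>0$, that is, if and only if $Q=Q_{z,q}$ with $q\in\Rb^G_{\ge0}$. Such a $Q\in\Delta_P$ exists, which proves the description of $\Opt(P)$.

If $(a',b')$ is a second certificate, then $a'_x(t)/a_x(t)=b_y(t)/b'_y(t)$ for all $(x,y)\in E(P)$. On a connected graph this ratio depends only on $t$.
\end{proof}

Thus the largest support of an optimizer is $\Tcal\times E(P)$, and an interior optimizer exists if and only if $E(P)=\Xcal\times\Ycal$.

Given a configuration, put $\hat a_x=(1,a_x)$ and $\hat b_y=(1,-b_y)$. These vectors lie in $\Rb^{k+1}$, and $\ip{\hat a_x}{\hat b_y}=1-\ip{a_x}{b_y}$. Let
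\[
U=\spn\{\hat a_x\},\quad V=\spn\{\hat b_y\},\quad r=\dim U,\quad s=\dim V,\quad\rho=\rank\big(\ip{\hat a_x}{\hat b_y}\big)_{x,y}.
\]
The spaces of affine dependencies
\[
D_a=\Big\{u\in\Rb^\Xcal:\sum_xu_x\hat a_x=0\Big\},\qquad D_b=\Big\{v\in\Rb^\Ycal:\sum_yv_y\hat b_y=0\Big\}
\]
have dimensions $m-r$ and $n-s$. The space $D_a\otimes D_b$ consists of the matrices with columns in $D_a$ and rows in $D_b$.

We borrow two terms from rigidity theory, as used for matrix completion in~\cite{SC}. A \emph{stress} is an element of $W(z)=\ker L_z$. A \emph{flex} is a family of vectors $\dot a_x,\dot b_y\in\Rb^k$ with
\[
\ip{\dot a_x}{b_y}+\ip{a_x}{\dot b_y}=0\qquad\text{for all }(x,y)\in G.
\]
Let $F(z)$ be the space of flexes. Up to a positive scaling of the unknowns, the matrix of this linear system is the transpose of the matrix of $L_z$. Hence
\begin{equation}\label{eq:rank}
\rank L_z=|G|-\dim W(z)=k(m+n)-\dim F(z).
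\end{equation}
Rescaling does not change $G$, $r$, $s$, $\rho$, $D_a$, $D_b$, $W(z)$ or $\dim F(z)$.

\begin{lemma}\label{lem:stress}
$W(z)=\Rb^G\cap(D_a\otimes D_b)$. If $z$ is a certificate for $P$, then
\[
\dim\Opt(P)=\dim\big(W(z)\cap\Rb^{E(P)}\big)\le(m-r)(n-s).
\]
\end{lemma}
\begin{proof}
A matrix $\omega\in\Rb^G$ is a stress if and only if $\sum_y\omega_{xy}b_y=0$ for all $x$ and $\sum_x\omega_{xy}a_x=0$ for all $y$. Pairing these equations with $a_x$ and $b_y$ shows that the row and column sums of a stress vanish. This proves the first claim. By Lemma~\ref{lem:cert}, $\Opt(P)$ is affinely isomorphic to $\{q\in\Rb^{E(P)}_{\ge0}:L_z(q)=(\alpha,\beta)\}$. This polytope contains a point that is positive on $E(P)$, and the second claim follows.
\end{proof}

We use standard facts on semi-algebraic sets \cite[Chapters~2 and~9]{BCR}. Such a set is a finite union of smooth manifolds. Semi-algebraic maps do not increase dimension, and injective ones preserve it. If all fibres of a semi-algebraic surjection have dimension $d$ (at most $d$), then the dimension of the domain exceeds that of the image by $d$ (at most $d$). By Lemma~\ref{lem:cert} and quantifier elimination, all sets of distributions considered below are semi-algebraic. Such a set has positive probability if and only if it has codimension zero. A property holds for \emph{generic} $P$ if it holds outside a semi-algebraic set of positive codimension.

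The next lemma is a dimension count of the kind used to prove generic strict complementarity in convex programming; compare~\cite{BDL}.

\begin{lemma}\label{lem:count}
Let $\Sigma$ be a non-empty semi-algebraic set of configurations that is invariant under rescaling and on which $G=G(z)$ and $f=\dim F(z)$ are constant. Then $f\ge\dim\Sigma$. Among the positive $P$ that have a certificate in $\Sigma$,
\begin{enumerate}
\item those with $E(P)=G$ form a set of codimension at least $f-\dim\Sigma$, with equality if $G$ is connected;
\item those with $E(P)\ne G$ form a set of codimension greater than $f-\dim\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Tangent vectors of smooth curves in $\Sigma$ are flexes, so $f\ge\dim\Sigma$.

The marginal map from positive arrays onto $M$ is linear, with fibres of constant dimension. The subsets of $M$ considered below are cones. It therefore suffices to compute their codimensions in $M$.

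The normalized members of $\Sigma$ form a set $\Sigma_0$ of dimension $\dim\Sigma-k$. A configuration $z$ is a certificate for $P$ if and only if $(\alpha,\beta)$ lies in the polyhedral cone $K(z)=L_z(\Rb^G_{\ge0})$. In this case $E(P)=G$ if and only if $(\alpha,\beta)$ lies in $L_z(\Rb^G_{>0})$, which is the relative interior of $K(z)$. By~\eqref{eq:rank}, the set
\begin{equation}\label{eq:bundle}
\{(z,\alpha,\beta):z\in\Sigma_0,\ (\alpha,\beta)\in L_z(\Rb^G_{>0})\}
\end{equation}
has dimension $\dim\Sigma-k+k(m+n)-f=\dim M-(f-\dim\Sigma)$. Projecting to $(\alpha,\beta)$ gives the bound in~(1). If $G$ is connected, then the projection takes values in $M$, and it is injective by Lemma~\ref{lem:cert}. This gives equality. For~(2), replace the relative interior of $K(z)$ by the relative boundary, which has smaller dimension.
\end{proof}

\section{Optimizers in the interior}\label{sec:interior}

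At an interior optimizer, each matrix $(Q(t|x,y))_{x,y}$ has rank one \cite[Remark~3.2]{RSJ}. Uniqueness is governed by two other ranks of the same array. Let $R=\Xcal'\times\Ycal'$ be a non-empty rectangle contained in $E(P)$, and let $Q$ be an optimizer with $Q(x,y)>0$ on $R$. Define
\[
r_R=\rank\big(Q(t|x,y)\big)_{x\in\Xcal',\,(t,y)\in\Tcal\times\Ycal'},\qquad
s_R=\rank\big(Q(t|x,y)\big)_{y\in\Ycal',\,(t,x)\in\Tcal\times\Xcal'}.
\]
By Lemma~\ref{lem:cert}, these numbers do not depend on $Q$. If $P$ has an interior optimizer, then the pair $(r_R,s_R)$ for $R=\Xcal\times\Ycal$ is called the \emph{type} of $P$.

\begin{thm}\label{thm:ranks}
Let $P$ be positive. Every non-empty rectangle $R=\Xcal'\times\Ycal'\subseteq E(P)$ satisfies
\[
r_R+s_R\le k+1\qquad\text{and}\qquad\dim\Opt(P)\ge(|\Xcal'|-r_R)(|\Ycal'|-s_R).
\]
If $P$ has an interior optimizer, then its type equals the pair $(r,s)$ of any certificate, this pair is admissible, and
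\[
\dim\Opt(P)=(m-r)(n-s).
\]
In particular, an interior optimizer is the only optimizer if and only if $r=m$ or $s=n$.
\end{thm}
\begin{proof}
Let $z$ be a certificate, and fix $y'\in\Ycal'$. For $x\in\Xcal'$, row $x$ of the matrix that defines $r_R$ is the image of $a_x$ under the injective linear map $w\mapsto(w\circ b_y)_{y\in\Ycal'}$. The vector $\hat a_x$ is the image of $a_x$ under the injective linear map $w\mapsto(\ip{w}{b_{y'}},w)$. Hence $r_R=\dim\spn\{\hat a_x:x\in\Xcal'\}$. In the same way, $s_R=\dim\spn\{\hat b_y:y\in\Ycal'\}$. These two subspaces of $\Rb^{k+1}$ are orthogonal, because $R\subseteq G$. Thus $r_R+s_R\le k+1$.

The elements of $D_a$ supported on $\Xcal'$ form a space of dimension $|\Xcal'|-r_R$, and similarly for $D_b$ and $\Ycal'$. The tensor product of these two spaces consists of stresses supported on $R$. Lemma~\ref{lem:stress} gives the lower bound on $\dim\Opt(P)$. For $R=\Xcal\times\Ycal$ it also gives the matching upper bound.
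\end{proof}

\begin{cor}\label{cor:RSJ}
Suppose that the positive distribution $P$ has an interior optimizer, and let $(r,s)$ be its type.
\begin{enumerate}
\item $UI(T:X\setminus Y)=0$ if and only if $r=1$. In this case
\[
\dim\Opt(P)=(m-1)(n-\rank P(T,Y)).
\]
The same holds with the sources exchanged.
\item If $k=2$, then one of the two unique informations vanishes.
\item If $k<\min\{m,n\}$, then the optimizer is not unique. If both unique informations are positive, then $k\le\min\{m,n\}$ suffices.
\item If $k=3$ and both unique informations are positive, then $\dim\Opt(P)=(m-2)(n-2)$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $Q$ be an interior optimizer. We have $r=1$ if and only if all $a_x$ are equal, which means that $Q(t|x,y)$ does not depend on $x$. This is equivalent to $I_Q(T:X|Y)=0$. In this case $\beta_y=P(y)\,a_{x_0}\circ b_y$, so $s=\rank P(T,Y)$. The other statements follow from $r+s\le k+1$. This inequality gives $r,s\le k$, and it gives $r,s\le k-1$ when $r,s\ge2$.
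\end{proof}

\begin{remark}
Statements (1), (2) and (3) contain Theorems~3.7, 4.1 and~3.6 of~\cite{RSJ}, respectively. The conditional independence found there for binary $T$ is the case $k=2$ of the inequality $r+s\le k+1$.
\end{remark}

The next theorem shows that the type obeys no further constraint. Let $\Ical_{r,s}$ be the set of positive $P$ that have an interior optimizer and type $(r,s)$. From now on, $h_0,\dots,h_{k-1}$ is an orthonormal basis of $\Rb^k$ with $h_0=k^{-1/2}(1,\dots,1)$.

\begin{thm}\label{thm:types}
For every admissible pair $(r,s)$, the set $\Ical_{r,s}$ is non-empty and has codimension
\[
(m+n-r-s)(k+1-r-s).
\]
If $r+s=\min\{k+1,m+n\}$, then it is open.
\end{thm}
\begin{proof}
Let $\Sigma$ be the set of configurations with $G=\Xcal\times\Ycal$, $\dim U=r$ and $\dim V=s$. To obtain an element of $\Sigma$, choose points $a_x$ near $h_0$ whose affine span is $h_0+\spn\{h_1,\dots,h_{r-1}\}$, and points $b_y$ near $h_0$ whose affine span is $h_0+\spn\{h_r,\dots,h_{r+s-2}\}$.

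An element of $\Sigma$ is specified by the subspace $U\subseteq\Rb^{k+1}$, the subspace $V\subseteq U^\perp$, and the vectors $\hat a_x\in U$, $\hat b_y\in V$ with first coordinate one. The conditions that these vectors span $U$ and $V$ and that $a_x,b_y$ are positive are open. Hence $\Sigma$ is a smooth manifold with
\[
\dim\Sigma=r(k+1-r)+s(k+1-r-s)+m(r-1)+n(s-1).
\]
By Lemma~\ref{lem:stress} and~\eqref{eq:rank}, $\dim F(z)$ takes the constant value
\[
f=k(m+n)-mn+(m-r)(n-s)
\]
on $\Sigma$. Subtracting gives $f-\dim\Sigma=(m+n-r-s)(k+1-r-s)$. Lemma~\ref{lem:count}(1) now yields the codimension.

Because of rescaling, $z\mapsto a_{x_0}$ is a submersion on $\Sigma$, so $\Sigma_0$ is a manifold. The set~\eqref{eq:bundle} is open in the vector bundle over $\Sigma_0$ with fibres $L_z(\Rb^G)$. If $f=\dim\Sigma$, it is thus a manifold of dimension $\dim M$ that maps continuously and injectively to $M$. Its image is open by invariance of domain.
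\end{proof}

\section{Support and uniqueness for generic distributions}\label{sec:generic}

We now allow all optimizers to lie on the boundary of $\Delta_P$. Let $\Ncal_j$ be the set of positive $P$ with $\dim\Opt(P)\ge j$. By Lemma~\ref{lem:stress}, it is empty for $j>(m-1)(n-1)$.

\begin{thm}\label{thm:main}
Let $k,m,n\ge2$ and $1\le j\le(m-1)(n-1)$. Then $\Ncal_j$ has codimension $c_j$, as defined in~\eqref{eq:cj}. In particular:
\begin{enumerate}
\item The positive $P$ with more than one optimizer form a set of codimension
\[
\max\{0,\,2(k+3-m-n)\}.
\]
Thus the optimizer is unique for almost every $P$ if and only if $k\ge m+n-2$.
\item If $k\le m+n-3$, then the largest value that $\dim\Opt(P)$ takes with positive probability is the maximum of $(m-r)(n-s)$ over the admissible pairs with $r+s=k+1$. For $m=n$ it equals $\lfloor(2n-k-1)^2/4\rfloor$.
\end{enumerate}
\end{thm}

\begin{remark}
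The proof of Theorem~\ref{thm:types} parametrizes the configurations with complete contact graph. For other graphs, the equations and inequalities are those that define realization spaces of polytopes, which can be singular and can have unexpected dimension~\cite{RSZ}. The following lemma avoids a parametrization. For every contact graph, it exhibits flexes that increase $r$ or $s$ to first order.
\end{remark}

\begin{lemma}\label{lem:key}
The positive $P$ that have a certificate with given ranks $r,s,\rho$ form a set of codimension at least
\[
(m+n-r-s)(k+1+\rho-r-s).
\]
\end{lemma}
\begin{proof}
Partition the configurations with these ranks according to $G$ and $f=\dim F(z)$, and let $\Sigma$ be one of the finitely many classes. Put $\delta=k+1+\rho-r-s$. By Lemma~\ref{lem:count}, it suffices to prove
\begin{equation}\label{eq:goal}
f-\dim\Sigma\ge(m-r)\delta+(n-s)\delta.
\end{equation}
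Choose a smooth manifold $\Sigma'\subseteq\Sigma$ of dimension $\dim\Sigma$ and a point $z\in\Sigma'$. Define a linear map
\begin{gather*}
\Psi:F(z)\to\Hom(D_a,\Rb^{k+1}/U)\oplus\Hom(D_b,\Rb^{k+1}/V),\\
\Psi(\dot a,\dot b)=\Big(u\mapsto\sum_xu_x(0,\dot a_x)+U,\ \ v\mapsto\sum_yv_y(0,-\dot b_y)+V\Big).
\end{gather*}

We first show that $\ker\Psi$ contains the tangent space of $\Sigma'$ at $z$. Let $z(\tau)$ be a smooth curve in $\Sigma'$ with $z(0)=z$ and velocity $(\dot a,\dot b)$. The rank of the vectors $\hat a_x(\tau)$ is constant. So every $u\in D_a$ extends to a smooth curve $u(\tau)$ with $\sum_xu_x(\tau)\hat a_x(\tau)=0$. Differentiating at $\tau=0$ gives
\[
\sum_xu_x(0,\dot a_x)=-\sum_x\dot u_x\hat a_x\in U.
\]
The same argument applies to $b$. Hence $f-\dim\Sigma\ge\rank\Psi$.

Next we bound the rank of $\Psi$ from below. Choose arbitrary vectors $\eta_x\in V^\perp$, and let $\eta_x^0$ be the first coordinate of $\eta_x$. Define $\dot a_x$ by
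\[
(0,\dot a_x)=\eta_x-\eta_x^0\hat a_x,
\]
and let $\dot b=0$. For $(x,y)\in G$,
\[
-\ip{\dot a_x}{b_y}=\ip{\eta_x}{\hat b_y}-\eta_x^0\ip{\hat a_x}{\hat b_y}=0,
\]
so $(\dot a,0)$ is a flex. Its image under $\Psi$ is $(u\mapsto\sum_xu_x\eta_x+U,\ 0)$. Every linear map $D_a\to V^\perp$ has the form $u\mapsto\sum_xu_x\eta_x$. Thus the image of $\Psi$ contains
\[
\Hom\big(D_a,(V^\perp+U)/U\big)\oplus0.
\]
The inner product has rank $\rho$ on $U\times V$, so $\dim(U\cap V^\perp)=r-\rho$. Therefore
\[
\dim(V^\perp+U)/U=(k+1-s)-(r-\rho)=\delta.
\]
Exchanging the sources, the image also contains $0\oplus\Hom(D_b,(U^\perp+V)/V)$, and $(U^\perp+V)/V$ has dimension $\delta$ as well. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:ranks}, $\Ncal_j$ contains $\Ical_{r,s}$ for every admissible pair with $(m-r)(n-s)\ge j$. By Theorem~\ref{thm:types}, its codimension is at most $c_j$.

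For the reverse inequality we may assume $c_j>0$. Let $P\in\Ncal_j$, and let $r,s,\rho$ be the ranks of a certificate. By Lemma~\ref{lem:stress}, $(m-r)(n-s)\ge j$. If $r+s>k+1$, we could decrease $r$ and $s$ to positive integers with sum $k+1$, and this pair would give $c_j=0$. So $(r,s)$ is admissible. By Lemma~\ref{lem:key} and $\rho\ge0$, the distributions with a certificate of these ranks have codimension at least $c_j$. Finitely many such sets cover $\Ncal_j$.

For $j=1$, the sum $d=r+s$ in~\eqref{eq:cj} ranges from $2$ to $\min\{k+1,m+n-2\}$. On this range $(m+n-d)(k+1-d)$ is decreasing, which gives~(1). Every pair in~\eqref{eq:cj} has $r+s<m+n$. So $c_j=0$ if and only if one of these pairs has $r+s=k+1$, which gives~(2).
\end{proof}

We turn to the support. Call $E\subseteq\Xcal\times\Ycal$ a \emph{$d$-pattern} if there are points $p_x,\xi_y\in\Rb^d$ and numbers $\varphi_x,\psi_y$ such that
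\[
\varphi_x+\psi_y\ge\ip{p_x}{\xi_y}\quad\text{for all }x,y,\qquad\text{with equality exactly on }E.
\]
These are the equality sets in the dual of the optimal transport problem with quadratic cost on $\Rb^d$.

\begin{lemma}\label{lem:pattern}
The contact graphs of configurations in $\Rb^k$ are exactly the $(k-1)$-patterns.
\end{lemma}
\begin{proof}
Positive vectors can be written uniquely as $a_x=(p_x,1)/\varphi_x$ and $b_y=(\xi_y,-\psi_y)$, with $p_x,\xi_y\in\Rb^{k-1}_{>0}$ and $\varphi_x>0>\psi_y$. Then
\[
\varphi_x\big(1-\ip{a_x}{b_y}\big)=\varphi_x+\psi_y-\ip{p_x}{\xi_y}.
\]
It remains to see that every pattern has a representation with these signs. A common translation of the $p_x$ can be absorbed into $\psi$, and a common translation of the $\xi_y$ into $\varphi$. So we may take $p_x,\xi_y$ positive. Then add a large constant to $\varphi$ and subtract it from $\psi$.
\end{proof}

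\begin{thm}\label{thm:support}
For generic $P$, the graph $E(P)$ is connected and equals the contact graph of every certificate. In particular, it is a $(k-1)$-pattern.
\end{thm}
\begin{proof}
The graph $E(P)$ has no isolated nodes. If it is disconnected, then a component $\Xcal'\sqcup\Ycal'$ gives the non-trivial linear equation $P(X\in\Xcal')=P(Y\in\Ycal')$. There are finitely many such equations. For the second claim, partition all configurations according to $G$ and $\dim F(z)$, and apply Lemma~\ref{lem:count}(2) to each class. Lemma~\ref{lem:pattern} gives the last claim.
\end{proof}

\section{The case of binary or ternary $T$}\label{sec:ternary}

Call a rectangle $R=\Xcal'\times\Ycal'\subseteq E(P)$ \emph{deficient} if $r_R<|\Xcal'|$ and $s_R<|\Ycal'|$. By Theorem~\ref{thm:ranks}, a deficient rectangle forces non-uniqueness. For $k\le3$, this statement and Theorem~\ref{thm:support} have converses.

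\begin{thm}\label{thm:rectangles}
Let $k\le3$. For generic $P$, the optimizer is unique if and only if $E(P)$ contains no deficient rectangle.
\end{thm}

\begin{thm}\label{thm:patterns}
Let $k\le3$ and $E\subseteq\Xcal\times\Ycal$. The event $E(P)=E$ has positive probability if and only if $E$ is a $(k-1)$-pattern that is connected as a graph on $\Xcal\sqcup\Ycal$.
\end{thm}

Both proofs delete one state at a time, so we now allow configurations indexed by arbitrary finite sets. The following lemma adapts an argument from the proof of the Legendre--Steinitz theorem on realizations of $3$-polytopes; see \cite[Sections~3 and~4]{RSZ}.

\begin{lemma}\label{lem:steinitz}
Let $k\le3$, and let $z$ be a configuration with at least one vector. After possibly exchanging the sources, there is an $x\in\Xcal$ with one of the following properties:
\begin{itemize}
\item[(i)] The vectors $b_y$ with $(x,y)\in G$ are linearly independent.
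\item[(ii)] $a_x$ is a convex combination $\sum_{x'\ne x}\lambda_{x'}a_{x'}$.
\end{itemize}
In case (ii), each neighbour of $x$ in $G$ is a neighbour of every $x'$ with $\lambda_{x'}>0$.
\end{lemma}
\begin{proof}
The last sentence holds because $\ip{a_{x'}}{b_y}\le1$ for all $x',y$.

Suppose that no node of $G$ satisfies (i) or (ii). Then the $a_x$ are distinct vertices of their convex hull $\Pi$, so any three or fewer of them are affinely independent. The same holds for the $b_y$. The vectors at the neighbours of a node lie in a hyperplane that misses the origin, where affine independence implies linear independence. Hence every node has degree at least four, and $|G|\ge2(m+n)$.

For $k=2$ this is impossible, since the hyperplanes are lines. Let $k=3$. For each $y$, the vectors at its neighbours affinely span the plane $\ip{\cdot}{b_y}=1$. These planes are distinct, and there are at least four of them. So $\Pi$ has dimension three, and the planes cut out distinct facets. Thus $G$ is a subgraph of the vertex--facet incidence graph of $\Pi$, which is planar and bipartite. Euler's formula gives $|G|\le2(m+n)-4$, a contradiction.
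\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rectangles}]
We show by induction on $m+n$ that $W(z)$ is spanned by stresses of rank one. This is trivial for the empty configuration. Let $\omega$ be a stress, let $x$ be as in Lemma~\ref{lem:steinitz}, and let $v\in D_b$ be row $x$ of $\omega$. In case~(i), $v=0$. In case~(ii), let $u=e_x-\sum_{x'}\lambda_{x'}e_{x'}\in D_a$, where the $e_x$ are the unit vectors. The matrix $uv^\top$ is supported on $G$, so it is a stress, and row $x$ of $\omega-uv^\top$ vanishes. A stress whose row $x$ vanishes is a stress of the configuration without $a_x$. This completes the induction.

For generic $P$ we have $E(P)=G(z)$ by Theorem~\ref{thm:support}. If the optimizer is not unique, then $W(z)\ne0$, so there is a stress $uv^\top\ne0$. Here $u\in D_a$ and $v\in D_b$, so the rectangle $\supp u\times\supp v\subseteq E(P)$ is deficient. The other direction is Theorem~\ref{thm:ranks}.
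\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
Necessity is Theorem~\ref{thm:support}. For sufficiency, let $\Rcal$ be the set of configurations with a given contact graph $G$. Call $z\in\Rcal$ \emph{regular} if, near $z$, the set $\Rcal$ is a smooth manifold of dimension $\dim F(z)$. We show by induction on $m+n$ that the regular points are dense in $\Rcal$. The empty configuration is regular.

Let $z\in\Rcal$, and let $x$ be as in Lemma~\ref{lem:steinitz}. Deleting $a_x$ gives a point $z'$ in the set $\Rcal'$ of configurations with contact graph $G-x$. On a neighbourhood of $z'$ in $\Rcal'$, the linear system
\begin{equation}\label{eq:extend}
\ip{w}{b_y}=1\qquad\text{for all $y$ with }(x,y)\in G
\end{equation}
has a solution $w$ that varies continuously and equals $a_x$ at $z'$. In case~(i) this follows from linear independence. In case~(ii), take the convex combination with the same coefficients $\lambda_{x'}$. Positivity and the strict inequalities persist nearby. So every $z''\in\Rcal'$ close to $z'$ extends to a point $\tilde z\in\Rcal$ close to $z$.

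The rank $\nu$ of the system~\eqref{eq:extend} is lower semicontinuous, so it is locally constant on a dense open subset of $\Rcal'$. By induction, we can choose $z''$ regular and in this subset. Near $\tilde z$, the set $\Rcal$ is then open in a bundle of affine spaces of dimension $k-\nu$ over $\Rcal'$. It is therefore a manifold of dimension $\dim F(z'')+k-\nu$. A flex of $\tilde z$ restricts to a flex of $z''$, and the restriction determines $\dot a_x$ up to a space of dimension $k-\nu$. Hence $\dim F(\tilde z)\le\dim F(z'')+k-\nu$. Since tangent vectors are flexes, equality holds and $\tilde z$ is regular.

Now let $G=E$ be a connected $(k-1)$-pattern. By Lemma~\ref{lem:pattern}, $\Rcal$ is non-empty, so it has a regular point $z$. Put $f=\dim F(z)$. At nearby points of $\Rcal$, the space of flexes has dimension at most $f$ by semicontinuity, and at least $f$ because it contains the tangent space. So $\Sigma=\{\tilde z\in\Rcal:\dim F(\tilde z)=f\}$ has dimension $f$, and Lemma~\ref{lem:count}(1) finishes the proof.
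\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Stable non-uniqueness for three ternary variables]
Let $k=3$ and $\Xcal=\Ycal=\{-1,0,1\}$. Put
\[
a_x=\big(1+\tfrac x2,\,1-\tfrac x2,\,1\big),\qquad b_y=\tfrac13\big(1+\tfrac y4,\,1+\tfrac y4,\,1-\tfrac y2\big),
\]
and $P(t,x,y)=\frac19a_x(t)b_y(t)$. All products $\ip{a_x}{b_y}$ equal one, so $P$ is its own interior optimizer and has type $(2,2)$. With $u=(1,-2,1)$, the optimizers are the $Q_{z,q}$ with
\[
q_{xy}=\tfrac19+\theta u_xu_y,\qquad-\tfrac1{36}\le\theta\le\tfrac1{18}.
\]
Both unique informations are positive and $k=m=n$, so Theorems~3.6 and~3.7 of~\cite{RSJ} do not apply. By Theorem~\ref{thm:types}, every distribution near $P$ also has a segment of optimizers.
\end{example}

\begin{example}[Uniqueness has positive probability for all cardinalities]
Fix $y_0\in\Ycal$ and a small $\epsilon>0$. Let $a_{x_0}=b_{y_0}=h_0$, and let $a_x=h_0+\epsilon h_1$ and $b_y=h_0-\epsilon h_1$ for all other states. The contact graph is the spanning tree $G=(\{x_0\}\times\Ycal)\cup(\Xcal\times\{y_0\})$. A matrix that is supported on a tree and has zero row and column sums vanishes. So no configuration with this graph has a non-zero stress. By~\eqref{eq:rank} and the implicit function theorem, these configurations form a manifold of dimension $\dim F(z)$. By Lemma~\ref{lem:count}, with positive probability the optimizer is unique and $E(P)=G$. Thus for $k\le m+n-3$ both uniqueness and non-uniqueness have positive probability.
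\end{example}

\begin{example}[Theorem~\ref{thm:rectangles} fails for every $k\ge4$]
The construction is modelled on the bipyramid over a triangular prism, whose realization space has larger dimension than the number of equations suggests~\cite{RSZ}. Let $B_i=\{(i,1),(i,2)\}$ for $i=1,2,3$, and put
\[
\Ycal=B_1\cup B_2\cup B_3,\qquad\Xcal=B_1\cup B_2\cup B_3\cup\{4,\dots,k-1\}.
\]
Then $m=k+2$ and $n=6$. Choose linearly independent $w_0,\dots,w_3\in\Rb^k$ and numbers $\mu_i>1$, and let
\[
b_{(i,1)}=w_0-w_i,\qquad b_{(i,2)}=w_0-\mu_iw_i.
\]
These vectors determine the $w_i$ and $\mu_i$, since $w_0$ is the common point of the three lines through $b_{(i,1)}$ and $b_{(i,2)}$. Choose the $a_x$ such that
\[
\ip{a_x}{w_0}=1,\qquad\ip{a_x}{w_i}>0\ \text{ for }x\in B_i,\qquad\ip{a_x}{w_i}=0\ \text{ for }x\notin B_i.
\]
These choices form a manifold of dimension
\[
(4k+3)+6(k-3)+(k-4)^2=(k+1)^2.
\]

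Let $\Sigma$ be the open subset defined by three conditions: all $a_x,b_y$ are positive; the $a_x$ span $\Rb^k$, so that $\dim D_a=2$; and the three linear forms $u\mapsto u_{(i,1)}$ on $D_a$ are pairwise independent. The set $\Sigma$ is invariant under rescaling. For small $\epsilon>0$ it contains the point
\[
w_0=h_0,\quad w_i=\epsilon h_i,\quad\mu_i=2,\quad a_{(i,\sigma)}=h_0+\epsilon\sigma h_i,\quad a_l=h_0+\epsilon h_l\ \ (4\le l<k),
\]
at which $D_a=\{\sum_i\gamma_i(2e_{(i,1)}-e_{(i,2)}):\sum_i\gamma_i=0\}$. On $\Sigma$, the contact graph $G$ is the complement of $\bigcup_iB_i\times B_i$. It is connected and has $6k$ edges.

We compute the stresses of $z\in\Sigma$. With $v_i=(\mu_ie_{(i,1)}-e_{(i,2)})/(\mu_i-1)$ we have $D_b=\{\sum_i\gamma_iv_i:\sum_i\gamma_i=0\}$. By Lemma~\ref{lem:stress}, the stresses are the matrices $\sum_iu_iv_i^\top$ such that $u_i\in D_a$, $u_1+u_2+u_3=0$, and $u_i$ vanishes on $B_i$. Pairing a dependency among the $a_x$ with $w_i$ shows that its two entries on $B_i$ vanish together. So the last condition confines $u_1,u_2,u_3$ to three distinct lines in the plane $D_a$. It follows that $W(z)$ is spanned by one matrix of rank two.

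By~\eqref{eq:rank},
\[
\dim F(z)=k(k+8)-6k+1=(k+1)^2=\dim\Sigma.
\]
By Lemma~\ref{lem:count}, with positive probability $P$ has a certificate in $\Sigma$ and $E(P)=G$. For such $P$ the optimizers form a segment. No rectangle in $E(P)$ is deficient, since a deficient rectangle carries a stress of rank one.
\end{example}

\section{Conclusions}\label{sec:conclusions}

For positive distributions, two ranks control the size of the set of optimizers in~\eqref{eq:UI}. They bound its dimension in general and determine it when an interior optimizer exists. In that case their sum is at most $|\Tcal|+1$, which explains the conditional independence known for binary $T$. Boundary optimizers do not lower the codimension of any of the sets $\Ncal_j$. As a result, the optimizer is almost surely unique exactly when $|\Tcal|\ge|\Xcal|+|\Ycal|-2$. Below this threshold, a quantity defined through an optimizing distribution requires either a rule for selecting one or a proof that the choice does not matter.

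We have not treated distributions for which $\Delta_P$ lacks full support. For $|\Tcal|\ge4$, Theorem~\ref{thm:support} gives only a necessary condition on the supports of positive probability. Finally, our results decide which events have positive probability, but they do not give the values of these probabilities.

\end{document}
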